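# Order-Optimal Adaptive Control Allocation for Underactuated Time-Scale Separated Non-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Underactuated vehicles are often steered by using a fast state, such as attitude, as a virtual input to a slow state. For uncertain non-affine systems with input constraints, Cherenson and Panagou bound the resulting asymptotic tracking error by $O(\epsilon+\delta_{\max})$, where $\epsilon$ is the time-scale ratio and $\delta_{\max}$ bounds the non-parametric uncertainty. We lower this to $O(\epsilon^{k+1}+\epsilon\delta_{\max})$ and show that no controller attains a better worst-case order. We assume that the scaled plant and its allocation maps are regular uniformly in $\epsilon$, that the allocated virtual command has $k$ bounded derivatives, and that $\delta_{\max}$ is known and small. The slow state starts on the reference, and the fast state starts nearly at rest. The controller is causal, respects the input constraints, and needs neither persistent excitation nor a minimum-phase condition. With a feedforward computed from the whole reference, the first error term becomes exponentially small for analytic allocation maps. It vanishes for smooth allocation maps with uniformly hyperbolic zero dynamics.

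## I. Introduction

An underactuated vehicle cannot command all its degrees of freedom independently. A standard remedy is to let a fast inner loop realize a virtual input requested by a slow outer loop. The inner loop lags behind its command, and the actuators that move the fast state also disturb the slow state. This coupling can make the zero dynamics unstable or resonant.

Singular perturbation theory bounds these effects by $O(\epsilon)$ [2]. More is possible when the model is known. Approximate linearization treats slightly non-minimum phase aircraft [3], integral-manifold corrections raise the order of accuracy [4], and stable inversion tracks exactly when the zero dynamics are hyperbolic [5], [6]. Exponentially accurate separation of analytic slow-fast systems goes back to Neishtadt [7].

For uncertain models, adaptive designs have been built on approximate linearization [8] and on time-scale separation [9]–[11]. Unknown functions in a Hilbert space have been handled when the uncertainty is matched [12]. The closest work is that of Cherenson and Panagou [1], who treat underactuation, non-affine constrained inputs and unknown parameters together. Their main theorem and its corollary give
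$$\limsup_{t\to\infty}|x(t)-x^r(t)|=O(\epsilon+\delta_{\max}).$$
We know of no higher-order adaptive bound for this class, and of no matching lower bound.

This paper determines the best possible order. Let $d$ be the relative degree and let $x_i$ be the $(i-1)$-th derivative of the slow output. Under Assumptions 1–3 and the conditions of Theorem 1, the contributions are:

1) A causal adaptive controller whose asymptotic error in $x_i$ is $O(\epsilon^{d+1-i}(\epsilon^k+\delta_{\max}))$, with no condition on the zero dynamics. For a mechanical system, $k=1$ already gives a position error of $O(\epsilon^3+\epsilon^2\delta_{\max})$.
2) Preview feedforwards that replace $\epsilon^k$ by $\exp(-c_0/\epsilon)$ under analyticity, and by zero under smoothness and hyperbolicity.
3) Constants that do not depend on the number of unknown parameters. Smooth time-independent uncertainty can therefore be removed from the asymptotic bound, provided allocation remains possible over the uncertainty set.
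4) Lower bounds for all controllers that keep the fast state bounded. They match 1) up to a constant factor and the exponential rate up to the value of $c_0$.

Unlike [1], we use $\delta_{\max}$ in the design and require it to be below a threshold independent of $\epsilon$. We also evaluate the allocation maps directly instead of tracking them with a Newton-type flow.

The architecture, including feedback from a predicted state, follows [1], [9]. Command filters [13], regressor filtering and dead zones [14], and the obstruction caused by a zero at a reference frequency [15] are classical. The new step combines a command filter that is flat to order $k$, yet has almost no overshoot, with an estimate of its lag that remains valid during adaptation.

## II. Preliminaries

The fast time is $s=t/\epsilon$, with $0<\epsilon\le1$. Both $D$ and a prime denote $d/ds$, and $\mathbf Dz=(Dz,\dots,D^dz)$. Signal norms are taken in $s$. The space $C_b^j$ consists of functions with bounded continuous derivatives up to order $j$. We write $E_\lambda(s)=\exp(-\lambda s)$ for $s\ge0$.

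A stable proper filter is identified with its impulse response. Its total mass $\|\cdot\|_1$, including any feedthrough, bounds its gain on $L^2$ and $L^\infty$. For an integer $k\ge1$ and $0<\mu\le1/2$, define
$$P_\mu=(1+D/\mu)^{-(d+1)},\qquad S=1-(1-P_\mu)(1-P_{\mu^2})^{k-1},\qquad \mathbf S=(DS,\dots,D^dS).\tag{1}$$
The impulse response of $P_\mu$ is a probability density.

**Lemma 1.** *The filter $S$ has relative degree at least $d+1$, and $(1-S)/D^k$ has an integrable impulse response. As $\mu\to0$, both $\|\mathbf S\|_1$ and $\|S-P_\mu\|_1$ are $O(\mu)$.*

*Proof.* Write $S=P_\mu+(1-P_\mu)Q$, where $Q=1-(1-P_{\mu^2})^{k-1}$ is a polynomial in $P_{\mu^2}$ without constant term. This gives the relative degree. The filter $(1-P_\mu)/D$ has impulse response $\int_s^\infty P_\mu$, of mass $(d+1)/\mu$. The second claim follows by multiplying $k$ such factors.

Since $\|D/(1+D/\mu)\|_1=2\mu$, we have $\|D^jP_\mu\|_1\le(2\mu)^j$ and $\|D^jQ\|_1\le2^{k-1}(2\mu^2)^j$ for $1\le j\le d$. Hence
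$$\|D^jS\|_1\le(2\mu)^j+2^k(2\mu^2)^j,\qquad \|S-P_\mu\|_1\le\frac{d+1}{\mu}\|DQ\|_1\le(d+1)2^k\mu.\qquad\blacksquare$$

The following known result is used only for exact tracking.

**Fact 1** (Coppel [16, Lectures 6 and 8]). *Let $M:\mathbb R\to\mathbb R^{n\times n}$ satisfy $\|M(s)\|\le M_0$, with all eigenvalues at distance at least $m_0>0$ from the imaginary axis. There are $\theta,C>0$, depending only on $n,M_0,m_0$, with the following property. If $M$ is $\theta$-Lipschitz, then for each bounded continuous $f$ the equation $y'=My+f$ has exactly one bounded solution, and $\|y\|_\infty\le C\|f\|_\infty$.*

## III. Problem Formulation

The plant of [1] consists of two integrator chains, $\dot x=Ax+B\tau_x$ and $\dot z=Az+B\tau_z$. Here $x=(x_1,\dots,x_d)$ with $x_i\in\mathbb R^{n_x}$, and $z=(z_1,\dots,z_d)$ with $z_i\in\mathbb R^{n_z}$. In either dimension, $Ax=(x_2,\dots,x_d,0)$ and $Bv=(0,\dots,0,v)$. Both states are measured, and the input $u$ is confined to a polytope $\mathcal U$.

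As in [1], set $\zeta_i=\epsilon^{i-1}z_i$. Absorbing a factor $\epsilon^d$ into $\tau_z$ gives
$$\dot x=Ax+B\tau_x,\qquad \epsilon\dot\zeta=A\zeta+B\tau_z,\tag{2}$$
$$(\tau_x,\tau_z)=\tau=\hat\tau(x,\zeta,u;W)+\delta(t,x,\zeta,u),\qquad \hat\tau(\cdot\,;W)=\tau_0+\phi W.\tag{3}$$
The maps $\tau_0$ and $\phi$ are known. The unknown $W$ belongs to a known subset $\mathcal W$ of a Hilbert space, which may be infinite-dimensional. The reference satisfies $\dot x^r=Ax^r+Br(t)$ with $r$ continuous.

Fix $a\in(0,1]$ and $L\ge1$. The virtual commands range over a closed convex set $\Theta\subset\{\vartheta\in\mathbb R^{n_z}:|\vartheta|\le L\}$. Let $\mathcal X$ be the closed $a$-neighborhood of the range of $x^r$, and let
$$\mathcal Z=\{\zeta:\operatorname{dist}(\zeta_1,\Theta)\le a,\ |(\zeta_2,\dots,\zeta_d)|\le a\}.$$

**Assumption 1.** The set $\mathcal W$ is closed and convex, with diameter at most $L$. On $\mathcal X\times\mathcal Z\times\mathcal U$, the operator-valued map $\phi$ and the maps $\hat\tau(\cdot\,;W)$, $W\in\mathcal W$, are bounded by $L$ and $L$-Lipschitz. The uncertainty $\delta$ is continuous and satisfies $|\delta|\le\delta_{\max}$ with $\delta_{\max}$ known. It is Lipschitz in $(x,\zeta,u)$, with a constant that enters none of the estimates.

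All data may depend on $\epsilon$, but $a$ and $L$ may not. This is our meaning of time-scale separation. It takes the place of the regularity condition assumed in the proof of [1, Theorem 1], and it covers two situations.

- The fast subsystem is physically fast, as for a vehicle with moment of inertia of order $\epsilon^2$. The inputs may then be bounded and strongly coupled.
- The plant is fixed and $\epsilon$ is a design parameter. Suppose, for instance, that $\tau_x$ depends only on $(x,z_1,u_a)$ and that $z_1^{(d)}=f(x,z_1,u_a)+G(x,z_1,u_a)u_b$ with $u_b$ unconstrained. With $\epsilon^du_b$ as input, the scaled model is regular uniformly in $\epsilon$.

Some such hypothesis is necessary. Theorem 3 exhibits coupled plants for which no tuning drives the error to zero while keeping the fast state bounded.

We take $x(0)=x^r(0)$. If this fails, replace $x^r$ by the reduced solution $x^r(t)+\exp(A_rt)(x(0)-x^r(0))$ of [1], where $A_r=A-BK_r$ is Hurwitz. This curve converges to $x^r$, and the assumptions then refer to it.

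**Problem 1.** Find an adaptive controller that keeps $u\in\mathcal U$ and $\zeta\in\mathcal Z$ and makes $\limsup_{t\to\infty}|x_i-x_i^r|$ of the smallest possible worst-case order in $\epsilon$ and $\delta_{\max}$.

## IV. Method

The order $\epsilon$ in [1] comes from the controller itself. Consider $\ddot x_1=z_1$, $\ddot z_1=u$ with $r=\sin t$. The inner loop of [1] has transfer function $k_1/(\epsilon^2p^2+k_2\epsilon p+k_1)$, whose phase lag leaves a position error of exact order $\epsilon$. We use the filter $S$ in its place. We also pass the derivatives of the filtered command to the allocator, so that their effect on the slow state is cancelled.

### 1) Reduced System Reformulation

Let $v$ be a correction to the slow demand $r$, and let $b=(b_1,\dots,b_d)$ stand for the fast-time derivatives of the virtual input. Write
$$\sigma=(v,W)\in\Sigma:=\{|v|\le a\}\times\mathcal W.$$

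**Assumption 2.** There is a known Lipschitz map $(t,b;\sigma)\mapsto(H,U)\in\Theta\times\mathcal U$, defined for $t\ge0$, $|b|\le a$ and $\sigma\in\Sigma$, such that
$$\hat\tau\big(x^r(t),(H,b_1,\dots,b_{d-1}),U;W\big)=(r(t)+v,\ b_d).\tag{4}$$
The component $H$ extends to all $t\in\mathbb R$, is $L$-Lipschitz in $\sigma$, and has continuous $(t,b)$-derivatives of orders $0,\dots,k$ bounded by $L$.

**Assumption 3.** There is a known Lipschitz map $\alpha(t,\zeta,\pi_z,u^c;W)\in\mathcal U$, defined for $t\ge0$, $\zeta\in\mathcal Z$, $|\pi_z|\le a$, $W\in\mathcal W$ and $u^c$ in the range of $U$, such that
$$\hat\tau_z(x^r(t),\zeta,\alpha;W)=\pi_z,\qquad |\alpha-u^c|\le L\,|\hat\tau_z(x^r(t),\zeta,u^c;W)-\pi_z|.\tag{5}$$

These are local, quantitative forms of the two surjectivity requirements in [1]. They say that the reduced slow system and the fast system are each fully actuated, with margin $a$. At $b=0$, the pair $(H,U)$ is a quasi-steady root. With redundant inputs, it can be any sufficiently regular branch of minimizers of an allocation cost. The extension to $t<0$ need not satisfy (4), so it can be obtained by reflection after enlarging $L$.

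No sign or smallness condition is imposed on $\partial_bH$, which encodes the zero dynamics. In particular, there is no counterpart of the sensitivity condition [1, Assumption 4].

### 2) State Predictor

Define the scaled tracking error by $\eta_i=\epsilon^{-(d+1-i)}(x_i-x_i^r)$. Then $\eta'=A\eta+B(\tau_x-r)$, and the measured vector $\xi=(\eta_d,\zeta_d)$ satisfies $\xi'=\tau-(r,0)$. For a gain $\gamma\ge1$, set
$$\begin{aligned}\hat\xi'&=\tau_0-(r,0)+\gamma(\xi-\hat\xi),&\hat\xi(0)&=\xi(0),\\ \phi_f'&=\gamma(\phi-\phi_f),&\phi_f(0)&=0.\end{aligned}\tag{6}$$
Given the estimate $\widehat W$, the prediction error and the predicted states are
$$e=(e_x,e_z)=\gamma(\xi-\hat\xi)-\phi_f\widehat W,\qquad \hat\eta=\eta-Be_x/\gamma,\qquad \hat\zeta=\zeta-Be_z/\gamma.\tag{7}$$

### 3) High-Level Controller

By Lemma 1, we can fix $\mu$ such that
$$(L+1)\|\mathbf S\|_1\le a/4,\qquad (L+1)\|S-P_\mu\|_1\le a/8.\tag{8}$$
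The command filter has an input $w$, specified below, and outputs
$$z^c=Sw,\qquad b=\mathbf Sw,\qquad \zeta^c=(z^c,b_1,\dots,b_{d-1}).$$
It starts at equilibrium, meaning $w(s)=\zeta_1(0)$ for $s<0$. By the relative degree of $S$, these outputs depend only on the filter state.

Let $K$ be the block gain given by the coefficients of $(p+1)^d$, so that all eigenvalues of $A_K=A-BK$ equal $-1$. For $0<\nu\le1$, let $\Lambda=\operatorname{diag}(\nu^d,\dots,\nu)\otimes I_{n_x}$. The high-level laws are
$$y_x=\Lambda\hat\eta,\qquad v=-Ky_x,\qquad y_z=\hat\zeta-\zeta^c,\qquad \pi_z=b_d-Ky_z.\tag{9}$$

### 4) Control Allocation and Parameter Adaptation

A *feedforward* is a family $c_\sigma\in C_b^0(\mathbb R;\mathbb R^{n_z})$, $\sigma\in\Sigma$, with $\|c_\sigma\|_\infty\le a/8$, that is $L_c$-Lipschitz in $\sigma$. With $\sigma(s)=(v(s),\widehat W(s))$, the allocation law is
$$(\vartheta,u^c)=(H,U)(t,b;\sigma),\qquad w=\vartheta+c_{\sigma(s)}(s),\qquad u=\alpha(t,\zeta,\pi_z,u^c;\widehat W).\tag{10}$$
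The default is $c=0$. The controller is then causal and evaluates no derivatives of $r$ or $H$.

Let $\Pi_{\mathcal W}$ and $\Pi_\delta$ be the metric projections onto $\mathcal W$ and onto the ball of radius $\delta_{\max}$. The adaptation law is
$$q=e-\Pi_\delta e,\qquad \bar W'=\gamma\big(\phi_f^*q-L^2(\bar W-\widehat W)\big),\qquad \widehat W=\Pi_{\mathcal W}\bar W,\tag{11}$$
with any $\bar W(0)\in\mathcal W$. Equations (6)–(11) contain no algebraic loop.

## V. Theoretical Arguments

We work on the maximal interval $[0,s^*)$ on which the closed-loop solution exists and each of
$$|x-x^r|,\quad |v|,\quad |b|,\quad |\pi_z|,\quad \operatorname{dist}(\zeta_1,\Theta),\quad |(\zeta_2,\dots,\zeta_d)|\tag{12}$$
is less than $a$. In this region the vector field is continuous and locally Lipschitz in the state. We assume $\zeta_1(0)\in\Theta$ and $\delta_{\max}\le1$.

The letter $C$ denotes constants depending only on $a,L,L_c,k,d,n_x,n_z$. In particular, **$C$ does not depend on $\gamma$, $\nu$ or $\epsilon$.**

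For $s<s^*$, the input $w$ lies within $a/8$ of the convex set $\Theta$. The same is true of its average $P_\mu w$. Since $|w|\le L+1$, condition (8) gives
$$|b|\le a/4,\qquad \operatorname{dist}(z^c,\Theta)\le a/4.\tag{13}$$
This holds however quickly the estimate moves.

For a constant $\sigma\in\Sigma$, consider the frozen equation
$$w_\sigma(s)=H\big(\epsilon s,(\mathbf Sw_\sigma)(s);\sigma\big)+c_\sigma(s),\qquad s\in\mathbb R.\tag{14}$$
By (8), the right side is a $1/4$-contraction of the ball of radius $L+1$ in $C_b^0$. Thus (14) has exactly one solution in that ball. Define the *defect*
$$\rho=\sup_{\sigma\in\Sigma}\|(1-S)w_\sigma-c_\sigma\|_\infty.\tag{15}$$
It controls the actual lag $\ell=\vartheta-z^c$ as follows.

**Lemma 2.** *There is $\lambda>0$, depending only on $a,L,k,d$, such that on $[0,s^*)$*
$$|\ell|\le\rho+CE_\lambda+CE_\lambda*(|v'|+|\bar W'|).\tag{16}$$

*Proof.* By (8) and dominated convergence, there is $\lambda\in(0,\mu^2)$ with $L\int_0^\infty\exp(\lambda s)|\mathbf S(s)|\,ds\le1/2$. Fix $s_1\in[0,s^*)$ and put
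$$\sigma_1=\sigma(s_1),\qquad \Delta=w-w_{\sigma_1},\qquad M=\sup_{s\le s_1}E_\lambda(s_1-s)|\Delta(s)|.$$
We have $|\Delta|\le2(L+1)$ for all $s\le s_1$, so $M$ is finite. For $0\le s\le s_1$, equations (10) and (14) give
$$|\Delta(s)|\le L|(\mathbf S\Delta)(s)|+(L+L_c)|\sigma(s)-\sigma_1|.$$
For such $s$ we also have $E_\lambda(s_1-s)|\sigma(s)-\sigma_1|\le(E_\lambda*|\sigma'|)(s_1)$. Therefore
$$M\le2(L+1)E_\lambda(s_1)+\tfrac12M+(L+L_c)(E_\lambda*|\sigma'|)(s_1).$$
Finally,
$$\ell(s_1)=\big((1-S)w_{\sigma_1}-c_{\sigma_1}\big)(s_1)+\big((1-S)\Delta\big)(s_1).$$
The first term has norm at most $\rho$. The second has norm at most $CM$, because $\exp(\lambda s)|S(s)|$ is integrable. Metric projections are nonexpansive, so $|\widehat W'|\le|\bar W'|$ almost everywhere, and (16) follows. $\blacksquare$

The next lemma collects the properties of the adaptation law.

**Lemma 3.** *On $[0,s^*)$ we have $|\bar W-W|\le L$, $|e|\le C$, $|\bar W'|+|e'|\le C\gamma$, and*
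$$\|q\|_2+\|\bar W'\|_2/\gamma\le C\gamma^{-1/2}.\tag{17}$$
*With $\hat\tau=\hat\tau(x,\zeta,u;\widehat W)$, almost everywhere,*
$$\tau-\hat\tau=e+e'/\gamma+\phi_f\widehat W'/\gamma.\tag{18}$$

*Proof.* The signal $Y=\gamma(\xi-\hat\xi)$ satisfies $Y'=\gamma(\phi W+\delta-Y)$ and $Y(0)=0$. Differentiating $e=Y-\phi_f\widehat W$ gives (18). Solving the linear equations for $Y$ and $\phi_f$ gives
$$e=\phi_f(W-\widehat W)+\delta_f,\qquad \|\phi_f\|\le L,\qquad |\delta_f|\le\delta_{\max}.$$
In particular, $|e|\le L^2+1$.

Let $n=\bar W-\widehat W$. The variational inequalities for the two projections give
$$\langle q,e-\delta_f\rangle\ge|q|^2,\qquad \langle n,\bar W-W\rangle\ge|n|^2.$$
For $V=\frac12|\bar W-W|^2$, it follows that
$$\begin{aligned}V'&=\gamma\big(-\langle q,e-\delta_f\rangle+\langle q,\phi_fn\rangle-L^2\langle n,\bar W-W\rangle\big)\\&\le\gamma\big(-|q|^2+L|q||n|-L^2|n|^2\big)\le-\tfrac\gamma2\big(|q|^2+L^2|n|^2\big).\end{aligned}$$
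Thus $|n|\le|\bar W-W|\le L$ and $\int(|q|^2+L^2|n|^2)\le L^2/\gamma$. Since $|\bar W'|\le\gamma L(|q|+L|n|)$, we obtain (17) and $|\bar W'|\le C\gamma$. The bound on $e'$ follows from (18) and $|\tau-\hat\tau|\le L^2+1$. $\blacksquare$

**Theorem 1.** *Let Assumptions 1–3 hold. There are positive constants $\gamma,\nu,\epsilon^*,\delta^*,C^*$, depending only on $a,L,L_c,k,d,n_x,n_z$, with the following property. Suppose that $\epsilon\le\epsilon^*$, $\rho\le\delta^*$ and*
$$x(0)=x^r(0),\qquad \zeta_1(0)\in\Theta,\qquad |(\zeta_2,\dots,\zeta_d)(0)|\le\delta^*,\qquad \delta_{\max}\le\delta^*.\tag{19}$$
*Then the closed-loop solution exists for all $t\ge0$, with $u\in\mathcal U$, $\zeta\in\mathcal Z$ and all controller states bounded. For $i=1,\dots,d$ and all $t\ge0$,*
$$|x_i(t)-x_i^r(t)|\le C^*\epsilon^{d+1-i}\big(\rho+\delta_{\max}+\beta(t/\epsilon)\big),\tag{20}$$
*where $\beta$ depends on the solution and satisfies $0\le\beta\le1$, $\|\beta\|_2\le1$ and $\beta(s)\to0$.*

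*Proof.* Initially $e=0$, $y_x=0$, $b=0$ and $|y_z|\le\delta^*$. Hence $s^*>0$ if $\delta^*$ is small.

*Step 1: error equations.* Put
$$g=|e|+|\bar W'|/\gamma,\qquad m=\hat\tau_x-r-v,\qquad F=|m|+g.$$
By Lemma 3, $F$ is bounded, and $g\le\delta_{\max}+g_0$ with $g_0\ge0$ and $\|g_0\|_2\le C\gamma^{-1/2}$. When we differentiate (7) and use (18), the terms in $e'$ cancel:
$$\hat\eta'=A\hat\eta+B(\hat\tau_x-r)+f_x,\qquad \hat\zeta'=A\hat\zeta+B\hat\tau_z+f_z,\qquad |f_x|+|f_z|\le Cg.$$
We have $\Lambda A=\nu A\Lambda$, $\Lambda B=\nu B$ and $(\zeta^c)'=A\zeta^c+Bb_d$. Consequently
$$y_x'=\nu(A_Ky_x+Bm)+\Lambda f_x,\qquad y_z'=A_Ky_z+B(\hat\tau_z-\pi_z)+f_z.$$
By (5), $|\hat\tau_z-\pi_z|\le L|x-x^r|$. Also
$$|x-x^r|\le\epsilon|\eta|,\qquad |\eta|\le\nu^{-d}|y_x|+|e|/\gamma.\tag{21}$$
Using $\|\Lambda\|=\nu$ and $\|\exp(A_Ks)\|\le CE_{1/2}(s)$, we obtain
$$|y_x|\le C\nu E_{\nu/2}*F,\qquad |v'|\le C\nu(|y_x|+F),\tag{22}$$
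$$|y_z|\le C\delta^*E_{1/2}+CE_{1/2}*(g+\epsilon\nu^{-d}|y_x|).\tag{23}$$

*Step 2: allocation mismatch.* Let $\zeta^\vartheta=(\vartheta,b_1,\dots,b_{d-1})\in\mathcal Z$. Then
$$|\zeta-\zeta^\vartheta|\le|y_z|+|e|/\gamma+|\ell|.$$
By (4), $\hat\tau(x^r,\zeta^\vartheta,u^c;\widehat W)=(r+v,b_d)$. The second component of this identity, together with (5), gives
$$|u-u^c|\le L\big(L|\zeta-\zeta^\vartheta|+\|K\||y_z|\big).$$
The first component gives $|m|\le L(|x-x^r|+|\zeta-\zeta^\vartheta|+|u-u^c|)$. Therefore
$$F\le C\big(g+|y_z|+|\ell|+\epsilon\nu^{-d}|y_x|\big).\tag{24}$$

*Step 3: small gain.* Substitute (16) and (23) into (24), and then apply (22). The kernel $\nu E_{\nu/2}$ has mass $2$, and every occurrence of $F$ on the right carries a further factor $\nu$ or $\epsilon\nu^{-d}$. Thus
$$F\le C(\rho+\delta_{\max})+f_0+J*F,\qquad J\ge0,\qquad \|J\|_1\le C(\nu+\epsilon\nu^{-d}),$$
where
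$$f_0=C\big(g_0+E_{1/2}*g_0+E_{1/2}+E_\lambda+E_\lambda*|\bar W'|\big).$$
By (17), $\|f_0\|_2\le C\sqrt\gamma$. Suppose $\|J\|_1\le1/2$. Since $F$ is bounded, iterating the inequality gives
$$F\le C(\rho+\delta_{\max})+f,\qquad f=\sum_{j\ge0}J^{*j}*f_0,\qquad \|f\|_2\le C\sqrt\gamma.$$
Now (22), (23) and the Cauchy–Schwarz inequality yield
$$|y_x|\le C(\rho+\delta_{\max})+f_1,\qquad f_1=C\nu E_{\nu/2}*f,\qquad \|f_1\|_\infty\le C\sqrt{\nu\gamma},\tag{25}$$
$$|y_z|\le C\big(\delta^*+\gamma^{-1/2}+\epsilon\nu^{-d}\|y_x\|_\infty\big).$$

*Step 4: choice of gains.* Choose $\gamma$ large, then $\nu$ small, and then $\epsilon^*$ and $\delta^*$ small. Since $C$ does not depend on them, we can arrange that $\|J\|_1\le1/2$, $\epsilon\nu^{-d}\le1$ and
$$|e|/\gamma\le a/4,\qquad |y_x|,\,|y_z|\le a/(4\|K\|)\le a/4.$$
By (9), (13) and (21), every quantity in (12) is then at most $3a/4$. All controller states and their derivatives are bounded. If $s^*$ were finite, the solution would have a limit inside the region (12) and could be continued. Hence $s^*=\infty$.

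*Step 5: convergence.* By (21) and (25),
$$|\eta|\le C\nu^{-d}\big(\rho+\delta_{\max}+f_1+|q|\big).$$
We have $\|f_1\|_2\le C\sqrt\gamma$, and $f_1\to0$ because it is a convolution of two $L^2$ functions. By Lemma 3, $q$ is bounded, Lipschitz and square integrable, so $q\to0$. Take $\beta=(f_1+|q|)/(C\sqrt\gamma)$ with $C$ large enough. The definition of $\eta$ gives (20). $\blacksquare$

Since $\beta\le1$, Theorem 1 contains a uniform $O(\epsilon)$ bound for the true state, valid throughout adaptation. The asymptotic accuracy is set by $\rho$, which we now estimate.

**Theorem 2.** *Let Assumptions 1–3 hold. The following statements hold for all sufficiently small $\epsilon$. The threshold, $L_c$ and all other constants depend only on $a,L,k,d,n_x,n_z$.*

*(a) The causal choice $c=0$ gives $\rho\le C\epsilon^k$.*

*(b) Suppose that $H$ extends holomorphically in $(t,b)$ to $|\operatorname{Im}t|<a$, $|b|<a$, and is bounded by $L$ and $L$-Lipschitz in $b$ and $\sigma$ there. Then the filter with $k=1$ and a suitable feedforward give $\rho\le C\exp(-c_0/\epsilon)$, with $c_0>0$.*

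*(c) Suppose that the $(t,b)$-derivatives of $H$ up to order $d+3$ are continuous, bounded by $L$ and $L$-Lipschitz in $\sigma$. Suppose also that, for some $p\in\{0,\dots,d\}$, $H$ does not depend on $b_j$ for $j>p$, and that*
$$N(t,\sigma,\lambda)=I-\sum_{j=1}^p\partial_{b_j}H(t,0;\sigma)\lambda^j$$
*satisfies*
$$\|N(t,\sigma,\mathrm i\omega)^{-1}\|\le L(1+|\omega|)^{-p}\qquad\text{for all }t,\omega\in\mathbb R,\ \sigma\in\Sigma.\tag{26}$$
*Then the filter with $k=1$ and a suitable feedforward give $\rho=0$.*

Condition (26) expresses uniform hyperbolicity of the zero dynamics. Zeros in the right half-plane are allowed.

*Proof.* (a) The filter $D\mathbf S$ is proper and stable, so $\mathbf S$ maps $C_b^{j-1}$ into $C_b^j$. By (14) and induction, $w_\sigma\in C_b^k$. For $1\le j\le k$, differentiation gives
$$D^jw_\sigma=\partial_bH\,\mathbf SD^jw_\sigma+R_j.$$
Each term of $R_j$ is $\epsilon^{j_0}$ times a derivative of $H$ applied to factors $\mathbf SD^{j_l}w_\sigma$, where $1\le j_l<j$ and $j_0+\sum_lj_l=j$. Since $L\|\mathbf S\|_1\le1/4$, induction gives $\|D^jw_\sigma\|_\infty\le C\epsilon^j$. By Lemma 1,
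$$\|(1-S)w_\sigma\|_\infty\le C\|D^kw_\sigma\|_\infty\le C\epsilon^k.$$

*Reduction for (b) and (c).* Here $S=P_\mu$. Suppose we have functions $z_\sigma\in C_b^{d+1}$ that are $C$-Lipschitz in $\sigma$ in that norm and satisfy
$$\max_{1\le j\le d+1}\|D^jz_\sigma\|_\infty\le C\epsilon,\qquad \rho_0:=\sup_\sigma\|H(\epsilon s,\mathbf Dz_\sigma;\sigma)-z_\sigma\|_\infty\le C\epsilon.\tag{27}$$
Define
$$w_\sigma=(1+D/\mu)^{d+1}z_\sigma,\qquad c_\sigma=w_\sigma-H(\epsilon s,\mathbf Dz_\sigma;\sigma).$$
Then $c_\sigma$ is $C$-Lipschitz in $\sigma$ and $\|c_\sigma\|_\infty\le C\epsilon$, so $c$ is a feedforward for small $\epsilon$. Integration by parts gives $Sw_\sigma=z_\sigma$, and hence $\mathbf Sw_\sigma=\mathbf Dz_\sigma$. Thus $w_\sigma$ is the solution of (14), and $\rho=\rho_0$. It remains to construct $z_\sigma$.

(b) Fix a real Schwartz function $G$ whose Fourier transform $\hat G$ equals $1$ on $[-1,1]$. Put $G_\kappa(s)=\kappa G(\kappa s)$, and fix $\kappa>0$ so small that $L\|\mathbf DG_\kappa\|_1\le a/2$.

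Consider the functions that are holomorphic on $|\operatorname{Im}s|<a/\epsilon$, bounded there by $L$, and real on the real axis. On this complete metric space, the map
$$h\mapsto H(\epsilon s,\mathbf DG_\kappa*h;\sigma)$$
is a $1/2$-contraction, the convolution being taken in the real direction. Its fixed point $h_\sigma$ is $2L$-Lipschitz in $\sigma$. On the real axis, Cauchy's estimates give
$$\|D^nh_\sigma\|_\infty\le L\,n!\,(\epsilon/a)^n.$$
Set $z_\sigma=G_\kappa*h_\sigma$. The Lipschitz property and the first bound in (27) follow, and $\rho_0=\sup_\sigma\|h_\sigma-G_\kappa*h_\sigma\|_\infty$.

For $n\ge1$, the function $(1-\hat G(\omega))/(\mathrm i\omega)^n$ vanishes on $[-1,1]$. It and its derivative therefore have $L^2$ norms at most $Cn$. By Plancherel's theorem and Cauchy–Schwarz, it is the Fourier transform of a kernel of mass at most $Cn$. Rescaling this kernel gives
$$\rho_0\le Cn\kappa^{-n}\sup_\sigma\|D^nh_\sigma\|_\infty\le Cn\,n!\,\big(\epsilon/(a\kappa)\big)^n.$$
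With $n=\lfloor a\kappa/\epsilon\rfloor$, Stirling's formula yields $\rho_0\le C\exp(-a\kappa/(2\epsilon))$.

(c) We use stable inversion, as in [5], [6], with bounds uniform in $\sigma$. Let $X=C_b^{d+1}$ and $Y=C_b^{d+1-p}$, and consider $\mathcal N_\sigma=N(\epsilon s,\sigma,D):X\to Y$. We first show that $\|\mathcal N_\sigma^{-1}\|\le C$. This is trivial for $p=0$.

For $p\ge1$, letting $\omega\to\infty$ in (26) shows that the leading coefficient has an inverse of norm at most $L$. The companion matrix is therefore bounded by $C$ and $C\epsilon$-Lipschitz in $s$. Its eigenvalues are the roots of $\det N$. They lie in a disc of radius $C$, on which $N$ is $C$-Lipschitz in $\lambda$. By (26), they stay at distance at least $1/C$ from the imaginary axis. Fact 1 gives a bounded inverse from $C_b^0$ to $C_b^p$. Solving the equation for its highest derivative and differentiating $d+1-p$ times gives the bound from $Y$ to $X$.

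Define $\mathcal F_\sigma(z)=z-H(\epsilon s,\mathbf Dz;\sigma)\in Y$ on the convex set
$$\mathcal C=\{z\in X:\|D^jz\|_\infty\le\iota\text{ for }1\le j\le d+1\},\qquad \iota\le a/d.$$
On $\mathcal C$, each $\partial_{b_j}H(\epsilon s,\mathbf Dz;\sigma)-\partial_{b_j}H(\epsilon s,0;\sigma)$ has $Y$-norm at most $C\iota$. Hence
$$\|\mathcal F_\sigma(z)-\mathcal F_\sigma(\tilde z)-\mathcal N_\sigma(z-\tilde z)\|_Y\le C\iota\|z-\tilde z\|_X.$$
Fix $\iota$ so small that $z\mapsto z-\mathcal N_\sigma^{-1}\mathcal F_\sigma(z)$ is $1/2$-Lipschitz on $\mathcal C$.

The function $z^0=H(\epsilon s,0;\sigma)$ has derivatives of orders $1,\dots,d+1$ bounded by $L\epsilon$, and $\|\mathcal F_\sigma(z^0)\|_Y\le C\epsilon$. For small $\epsilon$, a ball of radius $C\epsilon$ about $z^0$ thus lies in $\mathcal C$ and is mapped into itself. The fixed point $z_\sigma$ satisfies (27) with $\rho_0=0$. The same contraction estimate gives
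$$\|z_\sigma-z_{\tilde\sigma}\|_X\le C\|\mathcal F_\sigma(z_{\tilde\sigma})\|_Y=C\|\mathcal F_\sigma(z_{\tilde\sigma})-\mathcal F_{\tilde\sigma}(z_{\tilde\sigma})\|_Y\le C|\sigma-\tilde\sigma|.\qquad\blacksquare$$

Combining the two theorems gives the upper bound sought in Problem 1.

**Corollary 1.** *Under Assumptions 1–3 and (19), for every sufficiently small $\epsilon$ the causal controller achieves*
$$\limsup_{t\to\infty}|x_i(t)-x_i^r(t)|\le C\epsilon^{d+1-i}(\epsilon^k+\delta_{\max}),\qquad i=1,\dots,d.\tag{28}$$
*With the hypotheses and feedforward of Theorem 2(b), $\epsilon^k$ is replaced by $\exp(-c_0/\epsilon)$. With those of Theorem 2(c), it is replaced by zero. In the last case, $x(t)-x^r(t)\to0$ at fixed $\epsilon$ whenever $\delta_{\max}=0$.*

*Proof.* Theorem 2 gives $\rho\le\delta^*$ for small $\epsilon$. Let $t\to\infty$ in (20). $\blacksquare$

**Corollary 2.** *Suppose that $\delta$ does not depend on $t$ and lies in a known closed bounded convex subset $\mathcal D$ of a Hilbert space continuously embedded in $C_b^1$. Suppose that the hypotheses on the allocation maps hold for the enlarged family $\hat\tau(\cdot\,;W)+\tilde\delta$, with parameter $(W,\tilde\delta)\in\mathcal W\times\mathcal D$. Then the controller designed for this family satisfies Corollary 1 with $\delta_{\max}$ replaced by zero in both (19) and (28).*

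*Proof.* Evaluation at $(x,\zeta,u)$ is a bounded linear operator on the Hilbert space, and it depends on the point in a Lipschitz manner. Append it to $\phi$, and append $\delta$ to $W$. After enlarging $L$, Assumption 1 holds with no residual uncertainty. $\blacksquare$

If $\mathcal X$ and $\mathcal U$ are bounded, the Arzelà–Ascoli theorem gives $\mathcal D$ a finite $\epsilon^k$-net in the uniform norm on $\mathcal X\times\mathcal Z\times\mathcal U$. Replacing $\mathcal D$ by the convex hull of this net leaves a residual of at most $\epsilon^k$. The order $\epsilon^{d+1-i+k}$ is then attained with finitely many extra parameters and the same gains.

We finish by showing that these orders cannot be improved.

**Theorem 3.** *Let $d,k\ge1$. There is a linear plant (2) with $\mathcal W=\{0\}$ that has the following property. For every $\epsilon\in(0,1]$ and $\delta_{\max}\ge0$, there are a reference and a time-dependent disturbance such that every input keeping $\zeta_1$ bounded gives*
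$$\limsup_{t\to\infty}|x_i(t)-x_i^r(t)|\ge\epsilon^{d+1-i}(\epsilon^k+\delta_{\max}),\qquad i=1,\dots,d.$$
*Assumptions 1–3 hold with $a=1$ and with $L$ independent of $\epsilon$ and $\delta_{\max}$. For another reference, which satisfies the hypotheses of Theorem 2(b), the same inequality holds with $\exp(-1/\epsilon)$ in place of $\epsilon^k$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and take $n_x=n_z=2$ and $\mathcal U=[-1,1]^2$. Let $R$ be $\epsilon^k$ or $\exp(-1/\epsilon)$, and set
$$\tau_x=\zeta_1-\mathrm i^{-d}u-\delta_{\max}\exp(\mathrm it/\epsilon),\qquad \tau_z=u,\qquad r=R\exp(\mathrm it/\epsilon).$$
Let $\Theta$ be the disc of radius $3$. The allocation maps are
$$H=r+v+\mathrm i^{-d}b_d,\qquad U=b_d,\qquad \alpha=\pi_z.$$
For $R=\epsilon^k$, the first $k$ derivatives of $r$ are bounded by $1$. For $R=\exp(-1/\epsilon)$, both real components of $r$ extend holomorphically to $|\operatorname{Im}t|<1$ with bound $1$. This verifies the hypotheses.

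For any input and each $i$,
$$D^{d+1-i}\eta_i=(1-\mathrm i^{-d}D^d)\zeta_1-(R+\delta_{\max})\exp(\mathrm is).\tag{29}$$
Choose a smooth $\varphi\ge0$ supported in $[1,2]$ with integral $1$, and put $\varphi_T(s)=\exp(-\mathrm is)\varphi(s/T)/T$. Then
$$\|(-D)^j\varphi_T-\mathrm i^j\varphi_T\|_1=O(1/T),\qquad 0\le j\le d.$$
Multiply (29) by $\varphi_T$ and integrate by parts. The term containing $\zeta_1$ is $O(\|\zeta_1\|_\infty/T)$, so
$$R+\delta_{\max}\le\big(1+O(1/T)\big)\sup_{[T,2T]}|\eta_i|+O(\|\zeta_1\|_\infty/T).$$
Let $T\to\infty$ and use the definition of $\eta_i$. $\blacksquare$

The lower bound applies even to controllers that know the plant and the whole future. The second reference also satisfies every hypothesis of Theorem 2(c) except (26), so that condition cannot be dropped.

## VI. Example

We verify the hypotheses for a planar vertical takeoff and landing aircraft with quadratic rotors, input coupling as in [3], and an unknown aerodynamic force. Let $x_1,x_2\in\mathbb R^2$ be position and velocity, let $\zeta_1$ be the attitude, and let $u\in[0,1]^2$ be the rotor speeds. In this section, $F=u_1^2+u_2^2$, $M=u_1^2-u_2^2$, and $R(\cdot)$ is the planar rotation matrix. The model is
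$$\hat\tau_x=R(\zeta_1)\begin{bmatrix}W_1M\\W_2F\end{bmatrix}-\begin{bmatrix}0\\1\end{bmatrix}+W_4(x_2),\qquad \hat\tau_z=W_3M.$$
The unknowns are $W_1\in[-1,1]$, $W_2,W_3\in[1,2]$ and the function $W_4$. We assume that $|W_4|\le1/4$ and that $W_4$ lies in a known ball of the $L^2$ Sobolev space of order $k+2$. The reference is defined on $\mathbb R$, with $r\in C_b^k$ and $|r|\le1/4$.

Take $a=1/20$ and $\Theta=[-1,1]$. The required force $Q=r+v+(0,1)^\top-W_4(x_2^r)$ lies within $0.55$ of $(0,1)^\top$. Equation (4) is solved by
$$M=\frac{b_2}{W_3},\qquad F=\frac{\sqrt{|Q|^2-W_1^2M^2}}{W_2},\qquad H=\arg Q-\frac\pi2+\arcsin\frac{W_1M}{|Q|}.$$
Here $|H|<1$, $|M|\le0.05$ and $0.22\le F\le1.55$. The squared rotor speeds $(F\pm M)/2$ therefore lie in $[0.08,0.8]$. The map $\alpha$ keeps the value of $F$ given by $u^c$ and sets $M=\pi_z/W_3$. All formulas are smooth on these ranges, so Assumptions 1–3 hold. By Corollary 1, the causal controller has asymptotic position error $O(\epsilon^{k+2}+\epsilon^2\delta_{\max})$.

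For this aircraft,
$$N(t,\sigma,\lambda)=1-\frac{W_1\lambda^2}{W_3|Q|}.$$
It is non-minimum phase for $W_1>0$ and has imaginary zeros for $W_1<0$. The causal controller does not need to know which case occurs. If it is known that $W_1\in[0.1,1]$, and if $k\ge5$, then Theorem 2(c) applies with $p=2$. For $\delta_{\max}=0$, the preview controller then tracks with zero asymptotic error, although the aerodynamic force is an unknown function and the zero dynamics are unstable.

## VII. Conclusion

For underactuated non-affine systems with uniformly regular, $k$ times differentiable allocation and a small known disturbance bound, the optimal worst-case asymptotic error in $x_i$ has order $\epsilon^{d+1-i}(\epsilon^k+\delta_{\max})$. A causal adaptive controller attains this order within the input constraints and without excitation. With preview, the first term is exponentially small under analyticity and zero under smoothness and hyperbolicity.

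The gains produced by the proof are conservative, and we have not tested them numerically. Natural next steps are to remove the need for a known $\delta_{\max}$, to account for measurement noise, and to retain the same orders when the allocation problem is solved dynamically.
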